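# Perceptron Weighted Majority Makes √e Times the Bayes Number of Mistakes on Independent Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Perceptron Weighted Majority (PWM) combines the votes of $K$ classifiers with weights that move by one unit after each mistake. We determine its performance when the classifiers err independently. As $K$ grows, under a mild regularity condition on the accuracies $p_j$, its long-run mis-classification probability is $\sqrt e+o(1)$ times that of the Bayes rule, even when the latter is exponentially small. The weight of classifier $j$ settles at $\frac K4\ln\frac{p_j}{1-p_j}+o(K)$. If the algorithm also updates on margins below $\tau(K+1)$, the factor becomes $e^{1/(2+4\tau)}$. We compute the entire learning curve, and show that the factor is unchanged by occasional concept drifts, bounded delays and missing labels. For the multiplicative weighted majority algorithm the corresponding factor is unbounded.

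**Index Terms**—Online learning, ensemble of classifiers, perceptron, Condorcet jury, Bayes error, local limit theorem.

## 1 Introduction

Many systems classify an event by collecting the votes of several local classifiers. In the basic model of such a system, which goes back to Condorcet, the classifiers err independently. The optimal rule then weights each vote by the log-odds of its accuracy [2]. When the accuracies are unknown or change over time, the weights must be learned.

Canzian, Zhang and van der Schaar [1] learn them with the perceptron rule, and call the scheme PWM. They state a worst-case bound of about $2K$ times the error of the best static rule. Their last experiment uses independent classifiers, and there PWM stays close to the optimal rule. Since the step size never decreases, the weights never stop fluctuating, and some loss must remain. We ask: *how large is that loss, and around which weights does PWM fluctuate?*

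The answer has four parts.

**UNI: Universal factor.** The loss is a factor $\sqrt e\approx1.649$, which does not depend on the accuracies.

**LOG: Log-odds weights.** PWM finds the optimal weights at a definite scale, so the accuracies can be read off from its weight vector.

**MAR: Margin.** Updating on small margins brings the factor arbitrarily close to $1$. Measured in units of the Bayes error, the mistake rate and the update rate always have product $e$.

**CUR: Learning curve.** The transient has an explicit universal form, which gives the exact order of the time needed to reach the limit.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the main results. Section 5 treats delayed and missing labels. Section 6 treats equal accuracies and multiplicative updates, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Works

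The standard guarantees for the perceptron on non-separable data are in terms of the hinge loss of a comparator; see [3] and the survey [4]. In our model the best expected hinge loss certifies a factor $e$ and nothing smaller (Remark 3). We do not use the bound $2K$ of [1]. Its proof assigns a margin of at least $K^{-1/2}$ to every threshold function on the cube, which the functions of [5] contradict.

The error of the optimal rule is estimated in [6]–[8], and [6] also studies weights computed from estimated accuracies. These works do not treat mistake-driven learning.

Describing online learning through a few order parameters is a method from statistical physics; see [9] for the perceptron. Rigorous limits for stochastic gradient descent are proved in [10]. The closest work to ours is [11], which extends these limits to mixtures of product distributions. It assumes a smooth loss, class means of bounded norm, delocalized initial weights, and a number of steps linear in the dimension. Here the update is discontinuous, the class means diverge, and the horizon is arbitrarily long. Every update is a rare event, so we need estimates with small *relative* error.

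Our proofs borrow the change of measure of Bahadur and Ranga Rao [12], the smoothing method for local limit theorems [13], and averaging through occupation measures [14]. The perceptron with a margin is also classical [15]. To our knowledge, the constants and the learning curve below are new. Table 1 summarizes the comparison.

**Table 1.** Comparison with earlier analyses.

| | Treats online updates | Covers vanishing error rates | Gives the exact limiting dynamics |
|---|:-:|:-:|:-:|
| [3], [4] | X | X | |
| [6]–[8] | | X | |
| [10], [11] | X | | X |
| this paper | X | X | X |

## 3 Learning Framework and the Algorithm

Let $d=K+1$. At time $n$ the learner receives $s^{(n)}=(1,s_1^{(n)},\dots,s_K^{(n)})\in\{\pm1\}^d$ and predicts a label $y^{(n)}\in\{\pm1\}$. We fix $\tau\ge0$ and study the following algorithm. The case $\tau=0$ is exactly the PWM of [1].

> **Algorithm 1: PWM with margin $\tau$**
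> 1. Start from $w=0$, unless stated otherwise.
> 2. On receiving $s$, predict $1$ if $w\cdot s\ge0$ and $-1$ otherwise.
> 3. Observe $y$. If the prediction was wrong, or if $y\,w\cdot s<\tau d$, set $w\leftarrow w+ys$.

The vectors $z^{(n)}=y^{(n)}s^{(n)}$ are i.i.d. and have independent coordinates, with $\Pr(z_j=1)=p_j\in(0,1)$. Thus $p_0$ is the prior probability of the label $1$, and $p_j$ is the accuracy of classifier $j$. Put
$$\beta_j=\tfrac12\ln\frac{p_j}{1-p_j},\qquad \sigma=\|\beta\|,\qquad b=\beta\cdot z .$$
Unmarked norms are Euclidean. The values of $z$ that cause a mistake, and those that cause an update, are
$$\mathcal M_w=\{w\cdot z<0\}\cup\{w\cdot z=0,\ z_0=-1\},\qquad \mathcal U_w=\mathcal M_w\cup\{w\cdot z<\tau d\}.$$
Write $P(w)=\Pr(\mathcal M_w)$, $Q(w)=\Pr(\mathcal U_w)$ and $P^B=P(\beta)$. The set $\mathcal M_w$ contains exactly one point of each pair $\{z,-z\}$, and $\Pr(z)=e^{2b}\Pr(-z)$. Hence
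$$P(w)=P^B+\sum_{z\in\mathcal M_w,\ b>0}\big(\Pr(z)-\Pr(-z)\big).\tag{1}$$
So $Q(w)\ge P(w)\ge P^B$, and $P^B$ is the Bayes error.

Limits are taken along a sequence of ensembles with $K\to\infty$. The sequence is *regular* if:

- **(R1)** $\max_j|\beta_j|\le A$ for a constant $A$, and $\sigma\to\infty$;
- **(R2)** $\min_{t\in I}\sum_j\sin^2(t\beta_j)/\ln\sigma\to\infty$ for every compact interval $I\subset(0,\infty)$.

We assume regularity throughout, except in Section 6.1.

*Remark 1.* Condition (R2) excludes log-odds that concentrate on a lattice. Given (R1), it holds in two main cases.

- The empirical distribution of the $\beta_j$ converges to a law not supported on any lattice $c\mathbb Z$. The sum in (R2) is then of order $K$, uniformly on $I$. This happens almost surely if the accuracies are sampled from a density with compact support in $(0,1)$.
- The classifiers are weak, that is, $\max_{j\ge1}|\beta_j|\to0$. The sum is then of order $\sigma^2$. Equal accuracies are allowed in this case.

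## 4 Performance of PWM

We first compute the error and the mean update of a fixed weight vector. We then determine how far the weights stray from the optimal direction, and finally their scale.

### 4.1 Definitions

Let $N=N(K)$ be the horizon and $L=NP^B$ the expected number of Bayes mistakes. Let $w^\circ$ be the weight vector at an independent uniform time in $\{1,\dots,N\}$. The expected fraction of mistakes is $P^{PWM}=\mathbb E P(w^\circ)$.

Decompose a weight vector as
$$w=d(\alpha\beta+x),\qquad x\perp\beta,\qquad v=x/\alpha\quad(\text{if }\alpha>0).$$
We call $\alpha$ the *scale* and $v$ the *misalignment*. Define
$$G_R=\{w:\ 1/R\le\alpha\le R,\ \|v\|\le R\},\qquad \alpha^*=\tau+\tfrac12,\qquad \rho_\tau=e^{1/(2+4\tau)}.$$

Let $\mathbb E_w$ denote expectation over $z$ conditioned on $\mathcal U_w$. For a function $F(w,z)$ put
$$\langle F\rangle=\mathbb E\big[Q(w^\circ)\,\mathbb E_{w^\circ}F(w^\circ,z)\big]/P^B .$$
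This is the expected sum of $F$ over all updates, divided by $L$. For an event $S$ we write $\langle F;S\rangle=\langle F1_S\rangle$, and call $\langle S\rangle=\langle 1_S\rangle$ its *mass*. With $\Delta f=f(w+z)-f(w)$, telescoping gives
$$\langle\Delta f\rangle=\mathbb E\big[f(w^{(N+1)})-f(w^{(1)})\big]/L.\tag{2}$$
We write $F\approx F'$ if the mass of $\{|F-F'|>\epsilon\}$ tends to $0$ for every $\epsilon>0$.

The initial vector may be random, provided it is independent of the stream. In Lemmas 2–4 we assume
$$d\sigma^2=O(L),\qquad \mathbb E\|w^{(1)}\|^2=O(dL).\tag{3}$$
The letter $C$ denotes constants that do not depend on $K$.

### 4.2 Exact Mis-classification Probability

**Lemma 1.** *Fix $R$. Uniformly over $w$ with $\alpha\ge1/R$ and $\|v\|\le R$, and over $u\perp\beta$ with $\|u\|\le1$,*
$$\frac{P(w)}{P^B}=\prod_j\cosh v_j+o(1),\qquad \frac{Q(w)}{P^B}=e^{\tau/\alpha}\prod_j\cosh v_j+o(1),$$
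$$\mathbb E_w[u\cdot z]=-\sum_ju_j\tanh v_j+o(1),\qquad \mathbb E_w[w\cdot z/d]=\tau-\alpha(1+o(1)).$$

*Proof:* See Appendix A. ∎

**Lemma 2.** *We have $\langle1+|b|+b_-^2\rangle\le C$, and $\langle(u\cdot z)^2\rangle\le C$ for every function $u=u(w)$ with $\|u\|\le1$. Moreover,*
$$\lim_{R\to\infty}\limsup_{K\to\infty}\,\langle w\notin G_R\rangle=0 .$$

*Proof:* See Appendix B. ∎

**Lemma 3.** *We have $\|v\|_4\approx0$ and $\|v\|^2\approx1/(2\alpha)$. Consequently,*
$$\frac{P(w)}{P^B}\approx e^{1/(4\alpha)},\qquad \frac{Q(w)}{P^B}\approx e^{(1+4\tau)/(4\alpha)},\qquad \mathbb E_wb\approx\frac{\alpha^*}{\alpha}-1.\tag{4}$$

*Proof:* See Appendix C. ∎

The next lemma controls the motion of the scale from both sides. It uses $r=\|w\|/(d\sigma)$, which satisfies $r^2=\alpha^2+\|x\|^2/\sigma^2$.

**Lemma 4.** *Let $f:\mathbb R\to\mathbb R$ be smooth, nondecreasing, zero on $(-\infty,0]$ and eventually constant. Put*
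$$Y_1=d\sigma^2\Delta f(\alpha),\qquad Y_2=d\sigma^2\Delta f(r),\qquad h(\alpha)=f'(\alpha)(\alpha^*/\alpha-1),$$
*with $h(0)=0$. Then $\langle Y_1^2+Y_2^2\rangle=O(\sigma^2)$, and*
$$\langle(h(\alpha)-\mathbb E_wY_1)_+\rangle\to0,\qquad\langle(\mathbb E_wY_2-h(\alpha))_+\rangle\to0 .$$

*Proof:* See Appendix D. ∎

**Theorem 1.** *Suppose that $L/(d\sigma^2)\to\infty$ and $\mathbb E\|w^{(1)}\|^2=O(dL)$. Then*
$$\mathbb E\Big|\frac{P(w^\circ)}{P^B}-\rho_\tau\Big|\to0,\qquad \mathbb E\Big|\frac{Q(w^\circ)}{P^B}-\frac e{\rho_\tau}\Big|\to0 .$$
*Also, $\|w^\circ/d-\alpha^*\beta\|_\infty$ and $\|w^\circ/d-\alpha^*\beta\|/\sigma$ tend to $0$ in probability. In particular, for $\tau=0$,*
$$P^{PWM}=(\sqrt e+o(1))\,P^B .$$

*Proof:* For $f$ as in Lemma 4, identity (2) gives $\langle Y_i\rangle=O(d\sigma^2/L)\to0$. Hence $\langle h(\alpha)\rangle\to0$. Take $f'$ supported in $(0,\alpha^*)$, and then in $(\alpha^*,\infty)$. In each case $h$ has one sign, so every compact subset of these intervals has vanishing mass. Lemma 2 now gives $\alpha\approx\alpha^*$.

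By (4), $P/P^B\approx\rho_\tau$ and $Q/P^B\approx e/\rho_\tau$. The two expectations in the theorem equal $\langle|P-\rho_\tau P^B|/Q\rangle$ and $\langle|Q-eP^B/\rho_\tau|/Q\rangle$. The integrands are bounded and $\langle1\rangle\le C$, so both tend to $0$.

Finally, $\Pr(w^\circ\in S)\le\langle w\in S\rangle$ for every $S$, because $Q\ge P^B$. The claims on the weights therefore follow from $\alpha\approx\alpha^*$ and Lemma 3. ∎

*Remark 2.* The constant comes from two balances. Each update adds noise to the misalignment and also pulls it towards $0$. These effects cancel when $\|v\|^2=1/(2\alpha)$. For $\tau=0$, the scale stops growing when $\|v\|^2=1$. PWM thus behaves like the Bayes rule with a standard Gaussian $g$ added to its score, and this costs a factor $\mathbb Ee^{g}=\sqrt e$.

*Remark 3.* The smallest expected hinge loss is $(e+o(1))P^B$. Lemma 1 with $\tau=\alpha=1$ and $v=0$ gives $\mathbb E(1-b)_+\sim eP^B$. Conversely, fix $K$ and $u$, and sum $1\le u\cdot z+(1-u\cdot z)_+$ over the updates. Since $\|w^{(N+1)}\|^2\le(1+2\tau)dN$, the long-run update rate is at most $\mathbb E(1-u\cdot z)_+$. Theorem 1 with large $\tau$ then gives the lower bound.

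For shorter horizons, define
$$T(a)=\int_0^a\frac{t\,e^{-(1+4\tau)/(4t)}}{\alpha^*-t}\,dt,\qquad 0\le a<\alpha^* .$$
This is an increasing bijection onto $[0,\infty)$. Let $a(\cdot)$ be its inverse.

**Theorem 2.** *Suppose that $w^{(1)}=0$ and $L/(d\sigma^2)\to\ell\in(0,\infty)$. Then the scale of $w^{(N+1)}$ tends to $a(\ell)$ in probability, and*
$$\frac{P^{PWM}}{P^B}\to\frac1\ell\int_0^\ell e^{1/(4a(t))}\,dt=\frac1\ell\int_0^{a(\ell)}\frac{t\,e^{-\tau/t}}{\alpha^*-t}\,dt .$$

*Proof:* See Appendix E. ∎

*Remark 4.* For $\tau=0$, the expected number of mistakes is asymptotic to $d\sigma^2\big(-a(\ell)-\frac12\ln(1-2a(\ell))\big)$. For every $\tau$, the limit in Theorem 2 exceeds $\rho_\tau$, because $a(t)<\alpha^*$. The horizon condition in Theorem 1 is therefore sharp. The transient costs order $d\sigma^2=O(K^2)$ mistakes. It lasts order $d\sigma^2/P^B$ instances, which is long when the ensemble is accurate.

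### 4.3 Performance in the Presence of Concept Drifts

**Theorem 3.** *Let the stream consist of a fixed number of consecutive independent segments, each generated by its own regular ensemble. Let $L_c$ and $\sigma_c$ be the parameters of segment $c$. Suppose that the $L_c$ have the same order and that $L_c/(d\sigma_c^2)\to\infty$. Then Algorithm 1, run without restarts, makes $(\rho_\tau+o(1))\sum_cL_c$ mistakes in expectation.*

*Proof:* On every update, $\Delta\|w\|^2\le(1+2\tau)d$. By (2) and Lemma 2, a segment that starts with $\mathbb E\|w\|^2=O(dL_c)$ also ends with this bound. Theorem 1 therefore applies to each segment in turn. ∎

## 5 Delayed and Missing Labels

In the extended scheme of [1], a missing label causes no update. A late label is tested against the current weights when it arrives. We use the same rules.

**Theorem 4.** *Fix $\mu\in(0,1]$ and an integer $D$. Suppose that each label is delivered independently with probability $\mu$, after a delay of at most $D$ and possibly out of order. Suppose that the data, the deliveries and the delays are mutually independent. Then Theorem 1 holds unchanged.*

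*Proof:* First let $D=0$, and keep the formula that defines $\langle\cdot\rangle$. Identity (2) holds with $\mu L$ in place of $L$. Lemmas 2–4 and Theorem 1 use the dynamics only through this identity, so they remain valid.

For general $D$, condition on the delays and sort the instances in the order in which their labels are due. The sorted stream is again i.i.d., so it produces an undelayed process $\tilde w^{(k)}$. The prediction at time $n$ uses $\tilde w^{(k(n))}$, where $n-D\le k(n)\le n$, and this vector is independent of $z^{(n)}$. Each $k$ is used at most $D+1$ times. The expectations and exceptional probabilities in Theorem 1 thus grow by a factor of at most $D+1$, and still tend to $0$. ∎

*Remark 5.* The bound stated in [1] for missing labels carries a factor $1/\mu$. For regular ensembles this factor is absent from the long-run error.

## 6 Comparisons

### 6.1 Equal Accuracies

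The last experiment of [1] uses balanced labels and classifiers of a common accuracy $p$. Theorem 1 covers this case when $p\to\frac12$ and $K(p-\frac12)^2\to\infty$. For fixed $p$, condition (R2) fails. We do not determine the exact factor in that case, but we bound it for every $K$.

**Theorem 5.** *Let $\tau=0$, $p_0=\frac12$ and $p_1=\dots=p_K=p\in(\frac12,1)$. Then*
$$\limsup_{N\to\infty}\frac{P^{PWM}}{P^B}\le\begin{cases}2,&K\text{ odd},\\[2pt] 1/\big(p^2+(1-p)^2\big),&K\text{ even}.\end{cases}$$

*Proof:* See Appendix F. ∎

*Remark 6.* For $p=3/4$ and even $K$ the bound is $1.6<\sqrt e$. So (R2) cannot be dropped from Theorem 1.

### 6.2 Multiplicative Updates

Weighted Majority (WM) [16] starts with unit weights and has no bias weight. After each mistake it multiplies the weights of the wrong classifiers by $\gamma\in(0,1)$. Let $P^{WM}$ be its expected fraction of mistakes.

**Theorem 6.** *Fix $\gamma$. For regular ensembles with $p_0=\frac12$ and $\min_{j\ge1}\beta_j$ bounded below by a positive constant,*
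$$\lim_{K\to\infty}\ \liminf_{N\to\infty}\ P^{WM}/P^B=\infty .$$

*Proof:* See Appendix G. ∎

## 7 Conclusion

On a large regular ensemble of independent classifiers, PWM learns the log-odds weights at scale $K/4$ and pays a factor $\sqrt e$ for its constant step size. A margin reduces the factor to $e^{1/(2+4\tau)}$, with fewer than $e$ updates per Bayes mistake. We leave open the exact factor for lattice ensembles, and for classifiers whose accuracy depends on the label.

## Appendix A: Proof of Lemma 1

Let $\xi$ be uniform on $\{\pm1\}^d$ and let $Z=\prod_j\cosh\beta_j$. For every $F$,
$$\mathbb EF(z)=Z^{-1}\,\mathbb E[e^{\beta\cdot\xi}F(\xi)].\tag{5}$$

*Domination.* For every $u\in\mathbb R^d$ and every interval $I$ of length one,
$$\mathbb E[e^{u\cdot\xi};\ \beta\cdot\xi\in I]\le Ce^{\|u\|^2}/\sigma.\tag{6}$$
To see this, tilt the law of $\xi$ by $e^{u\cdot\xi}$. The normalizing factor is at most $e^{\|u\|^2/2}$. Under the tilted law, $\beta\cdot\xi$ is a sum of independent terms bounded by $A$, with standard deviation at least $\sigma e^{-\|u\|^2/2}$. The Berry–Esseen inequality gives (6).

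Replace $u$ by $gu/2$ in (6) and average over a standard Gaussian $g$. For $\|u\|\le1$ this yields
$$\mathbb E[e^{(u\cdot\xi)^2/8};\ \beta\cdot\xi\in I]\le C/\sigma.\tag{7}$$

*A local limit.* Uniformity follows if we treat arbitrary bounded sequences $u,v\perp\beta$ and $c\ge0$. Passing to a subsequence, assume that $c$ converges and that $(u\cdot\xi,v\cdot\xi)$ converges in law to some $(U,V)$. Let $\nu_K$ be $\sigma\sqrt{2\pi}$ times the law of $(\beta\cdot\xi,u\cdot\xi,v\cdot\xi)$. We claim that
$$\nu_K\to\text{Lebesgue}\otimes\operatorname{Law}(U,V)\quad\text{vaguely}.\tag{8}$$

The function $k(b)=(\sin^2b+\sin^2\pi b)/b^2$ is positive, continuous and integrable. It equals $\int\hat k(t)e^{itb}dt$ for a continuous, compactly supported $\hat k$. The Fourier transform of the finite measure $k(b)\nu_K$ at $(t_0,t_1,t_2)$ is
$$\sigma\sqrt{2\pi}\int\hat k(t-t_0)\prod_j\cos(t\beta_j+\omega_j)\,dt,\qquad\omega=t_1u+t_2v\perp\beta.\tag{9}$$
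Since $|\cos\theta|\le e^{-\sin^2\theta/2}$ and $\sin^2\theta\le2\sin^2(\theta+\omega_j)+2\omega_j^2$, the product has modulus at most $C\exp(-\frac14\sum_j\sin^2t\beta_j)$. By (R2), the range $|t|\ge1/A$ contributes $o(1)$. On the remaining range substitute $t=t'/\sigma$. The product is then dominated by $Ce^{-t'^2/8}$.

Fix $t'$, and put $\theta_j=t'\beta_j/\sigma$ and $J=\{j:|\omega_j|>\sigma^{-1/4}\}$. Then $|J|\le C\sigma^{1/2}$, so $\sum_J|\theta_j|\to0$. Deleting $\theta_j$ from the factors in $J$ therefore changes the product by $o(1)$. Outside $J$, all arguments tend to $0$ uniformly and their squares have bounded sum. Moreover,
$$\sum_{j\notin J}\theta_j^2\to t'^2,\qquad\sum_{j\notin J}\theta_j\omega_j=-\sum_{j\in J}\theta_j\omega_j\to0 .$$
Expanding $\ln\cos$ outside $J$ gives
$$\prod_j\cos(\theta_j+\omega_j)=e^{-t'^2/2}\prod_j\cos\omega_j+o(1).$$
Thus (9) tends to $2\pi\hat k(-t_0)\,\mathbb Ee^{i(t_1U+t_2V)}$, which is the transform of $k(b)\,db\otimes\operatorname{Law}(U,V)$. Lévy's continuity theorem and the positivity of $k$ prove (8).

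*Integration.* Denote the coordinates of $\nu_K$ by $(b,\eta,\zeta)$. We integrate $\psi e^b1\{b+\zeta\le c\}$, where $\psi$ is one of $1$, $\eta$ and $b+\zeta-c$. On the support of this function, $e^b\le Ce^{-|b|+2|\zeta|}$. Its modulus, multiplied by $|b|+|\eta|+|\zeta|$, is therefore at most $Ce^{-|b|/2+|\eta|+3|\zeta|}$. By (6), this bound has uniformly bounded $\nu_K$-integral.

So the tails are uniformly small. The boundary plane is null for the limit measure, so (8) applies however ties are resolved. Integrating over $b$ first, the three limits are
$$e^c\,\mathbb Ee^{-V},\qquad e^c\,\mathbb E[Ue^{-V}],\qquad-e^c\,\mathbb Ee^{-V}.$$
By uniform integrability, $\mathbb Ee^{-V}$ and $\mathbb E[Ue^{-V}]$ are the limits of
$$\prod_j\cosh v_j\qquad\text{and}\qquad-\Big(\prod_j\cosh v_j\Big)\sum_ju_j\tanh v_j .$$
By (5), the case $v=0$, $c=0$ gives
$$P^B\sim1/(Z\sigma\sqrt{2\pi}).\tag{10}$$
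Up to ties, $\mathcal M_w$ and $\mathcal U_w$ are the events $\{(\beta+v)\cdot z\le c\}$ with $c=0$ and $c=\tau/\alpha$. Taking ratios proves the four formulas. ∎

## Appendix B: Proof of Lemma 2

Summing (6) and (7) over unit intervals, and using (5) and (10), we obtain for all $t$ and all $\|u\|\le1$
$$\Pr(b\le t)\le C_0e^tP^B,\qquad \mathbb E\,e^{(u\cdot z)^2/8-2b_+}\le CP^B.\tag{11}$$

*Moments.* The first bound gives $\langle(1-b)_++b_-^2\rangle\le C$. On updates, $\Delta\|w\|^2=d+2w\cdot z\le(1+2\tau)d$. So (2) and (3) give $\mathbb E\|w^{(N+1)}\|^2\le CdL(1+\langle1\rangle)$. Applying (2) to $\beta\cdot w$,
$$\langle b\rangle\le C\sigma\sqrt{d/L}\,\sqrt{1+\langle1\rangle}\le C\sqrt{1+\langle1\rangle}.$$
Pointwise, $1+|b|\le2b+3(1-b)_+$. Hence $\langle1+|b|\rangle\le C\sqrt{1+\langle1\rangle}$, which implies $\langle1+|b|\rangle\le C$. Next,
$$(u\cdot z)^2/8\le2b_++e^{(u\cdot z)^2/8-2b_+},$$
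so (11) gives $\langle(u\cdot z)^2\rangle\le C$. In particular, $\langle b^2\rangle\le C\sigma^2$.

*The misalignment is bounded.* Let $\mathcal C_R=\{\alpha>0,\ \|v\|\le R\}$ with $R\ge1$. We claim that, for large $K$,
$$P(w)\ge\tfrac12R^2P^B\qquad\text{for all }w\notin\mathcal C_R.\tag{12}$$
For $w=0$ this holds because $P(0)=1-p_0$ is bounded below and $P^B\to0$. Otherwise let $v'=Rx/\|x\|$; if $x=0$, take any $v'\perp\beta$ of norm $R$. Whenever $b>0$ and $(\beta+v')\cdot z\le0$, we have
$$w\cdot z/d\le(\alpha-\|x\|/R)\,b<0 .$$
By (1), $P(w)\ge P(d(\beta+v'))$. Lemma 1 and the inequality $\prod_j\cosh v'_j\ge1+R^2/2$ prove (12).

Take $t=\ln(R^2/(4C_0))$ in (11). For $w\notin\mathcal C_R$, an update has $b>t$ with probability at least $\frac12$. Since $\langle|b|\rangle\le C$, it follows for large $R$ that
$$\limsup_K\,\langle w\notin\mathcal C_R\rangle\le C/\ln R.\tag{13}$$

*A balance equation.* Let $q=\|x\|^2$ and $\bar z=z-b\beta/\sigma^2$. An update gives
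$$\Delta\alpha=\frac b{d\sigma^2},\qquad\Delta x=\frac{\bar z}d,\qquad d\,\Delta q=1+2x\cdot z-\frac{b^2}{d\sigma^2}.$$
Note that $\|\Delta x\|\le1$ and $b^2\le d\sigma^2$. Let $\phi(\alpha,q)$ be bounded, Lipschitz and zero for $q\ge q_0$. Put $f(\alpha,q)=\int_0^q\phi(\alpha,q')dq'$, and let $u=x/\|x\|$, with $u=0$ if $x=0$.

Change first $q$ and then $\alpha$. The change of $q$ has no effect when $\|x\|>\sqrt{q_0}+1$, so
$$d\,\Delta f=\phi(\alpha,q)(1+2x\cdot z)+O\Big(\frac{|b|}{\sigma^2}+\frac{1+(u\cdot z)^2+b^2/\sigma^2}{d}\Big).$$
The function $f$ is bounded and $d/L\to0$. So (2) and the moment bounds give
$$\langle\phi(\alpha,q)(1+2x\cdot z)\rangle\to0.\tag{14}$$

*The scale is not small.* In (14) take $\phi=\phi(q)\in[0,1]$, equal to $1$ for $q\le\delta^2$ and to $0$ for $q\ge4\delta^2$. Then
$$\langle\|x\|\le\delta\rangle\le4\delta\langle|u\cdot z|\rangle+o(1)\le C\delta+o(1).$$
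If $w\in\mathcal C_R$ and $\alpha<\delta/R$, then $\|x\|\le\delta$. These vectors therefore have mass at most $C\delta+o(1)$.

*The scale is not large.* Identity (2) for $\|w\|^2$, together with (3), gives $\langle\tau-w\cdot z/d\rangle\le C$. The integrand is nonnegative on updates. By Lemma 1, its conditional mean is $\alpha(1+o(1))$ on $\mathcal C_R\cap\{\alpha\ge1\}$. So for $R'\ge1$ the set $\mathcal C_R\cap\{\alpha>R'\}$ has mass at most $C/R'$ when $K$ is large.

Combining these two estimates with (13) proves the last claim. ∎

## Appendix C: Proof of Lemma 3

*No coordinate of the misalignment is large.* Let $f(x)=(1+\|x\|_4^4)^{1/4}$. Its gradient has coordinates $x_j^3/f^3$ and norm at most $1$. Its Hessian is at most $3\operatorname{diag}(x_j^2)/f^3$. By Cauchy–Schwarz, the second derivative in any direction $\omega$ is at most $3\|\omega\|_4^2$. Also $\|\bar z\|_4\le d^{1/4}+|b|/\sigma$. Therefore
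$$d\,\Delta f\le u\cdot z+3\big(\sqrt d+b^2/\sigma^2\big)/d,$$
where $u$ is the projection of $\nabla f$ on $\beta^\perp$. By (2) and (3),
$$d\langle\Delta f\rangle\ge-(d+\mathbb E\|w^{(1)}\|)/L\to0 .$$
Hence $\liminf\langle u\cdot z\rangle\ge0$.

On $G_R$ we have $\|u-\nabla f\|\le A\|x\|^3/\sigma\to0$. Lemma 1 then gives $\mathbb E_w[u\cdot z]=-H+o(1)$, where
$$H=(\alpha/f)^3\sum_jv_j^3\tanh v_j\ge0 .$$
Outside $G_R$ we use Cauchy–Schwarz and Lemma 2. This yields
$$\limsup_K\,\langle H;G_R\rangle\le C\limsup_K\,\langle w\notin G_R\rangle^{1/2}.$$
The left side is nondecreasing in $R$, and the right side tends to $0$ as $R\to\infty$. So the left side is $0$ for every $R$. On $G_R$ we have $H\ge c_R\|v\|_4^4$ with $c_R>0$. Hence $\|v\|_4\approx0$.

*The size of the misalignment.* On $G_R$,
$$\sum_jv_j\tanh v_j=\|v\|^2+O(\|v\|_4^4),\qquad\sum_j\ln\cosh v_j=\tfrac12\|v\|^2+O(\|v\|_4^4).\tag{15}$$
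By Lemma 1, $\mathbb E_w[1+2x\cdot z]\approx1-2q/\alpha$, and both sides are bounded on $G_R$.

In (14) take $\phi=(1-2q/\alpha)\chi(\alpha,q)$, where $\chi\ge0$ is Lipschitz with compact support in $(0,\infty)\times[0,\infty)$. This support corresponds to a subset of some $G_R$, so
$$\langle\chi\cdot(1-2q/\alpha)^2\rangle\to0 .$$
Since $q/\alpha=\alpha\|v\|^2$, Lemma 2 gives $\|v\|^2\approx1/(2\alpha)$.

Finally, (4) follows from Lemma 1, from (15), and from the identity $b=w\cdot z/(d\alpha)-v\cdot z$. ∎

## Appendix D: Proof of Lemma 4

All derivatives of $f$ vanish at $0$. So $h$ is bounded, and $g(t)=f(\sqrt t)$ has two bounded derivatives on $[0,\infty)$. Put $X=1+2w\cdot z/d$, so that $\Delta r^2=X/(d\sigma^2)$. Then $|Y_1|\le C|b|$, $|Y_2|\le C|X|$, and
$$Y_1=f'(\alpha)b+O\big(b^2/(d\sigma^2)\big),\qquad Y_2=g'(r^2)X+O\big(X^2/(d\sigma^2)\big).$$
Since $|\Delta r|\le1/\sigma$, both $Y_2$ and $g'(r^2)$ vanish when $r$ exceeds a constant $r_0$. Lemma 2 with $u=w/\|w\|$ gives $\langle X^2;r\le r_0\rangle\le C\sigma^2$. Together with $\langle b^2\rangle\le C\sigma^2$, this proves the second-moment bound. It also shows that both remainders contribute $O(1/d)$.

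On $G_R$, Lemma 1 gives $\mathbb E_wX=2(\alpha^*-\alpha)+o(1)$, and $g'(r^2)=f'(\alpha)/(2\alpha)+o(1)$. Also, $\mathbb E_wb$ is bounded there and satisfies (4). Hence $\langle|\mathbb E_wY_i-h(\alpha)|;G_R\rangle\to0$ for $i=1,2$.

Outside $G_R$ we use the one-sided bounds $f'(\alpha)b\ge-Cb_-$ and $g'(r^2)X\le C$. The second holds because $X\le1+2\tau$ on updates. As $\langle b_-^2\rangle\le C$, this region contributes at most $C\langle w\notin G_R\rangle^{1/2}+o(1)$ to either positive part. Let $K\to\infty$ and then $R\to\infty$. ∎

## Appendix E: Proof of Theorem 2

Let $a_1=a(\ell+1)$, and choose $f$ as in Lemma 4 with $f=T$ on $[0,a_1]$. For $0<\alpha\le a_1$ we have $h(\alpha)=e^{-(1+4\tau)/(4\alpha)}$. By (4) and boundedness,
$$\langle|h(\alpha)-P^B/Q(w)|;\ \alpha\le a_1\rangle\to0.\tag{16}$$

Write $\alpha_n$ and $r_n$ for the values at time $n$, and put $t_n=(n-1)P^B/(d\sigma^2)$. Let $\vartheta$ be the first $n\le N$ with $r_n>a_1$, or $N+1$ if there is none. Before $\vartheta$ we have $\alpha_n\le r_n\le a_1$.

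Given $w^{(n)}=w$, the increments of $f(\alpha_n)$ and $f(r_n)$ have means $Q(w)\mathbb E_wY_i/(d\sigma^2)$, for $i=1$ and $i=2$ respectively. The associated martingales have final variance at most
$$L\langle Y_i^2\rangle/(d\sigma^2)^2=O(1/d).$$
By Doob's inequality they tend to $0$ uniformly, in probability. Lemma 4 and (16) show that
$$\frac1{d\sigma^2}\,\mathbb E\sum_{n<\vartheta}\Big[\big(P^B-Q\,\mathbb E_wY_1\big)_++\big(Q\,\mathbb E_wY_2-P^B\big)_+\Big]_{w=w^{(n)}}\to0 .$$
Consequently, uniformly for $n\le\vartheta$,
$$t_n-o_P(1)\le f(\alpha_n)\le f(r_n)\le t_n+o_P(1).$$
If $\vartheta\le N$, then $f(r_\vartheta)\ge\ell+1$, whereas $t_\vartheta\le\ell+o(1)$. So $\Pr(\vartheta\le N)\to0$, and $\max_{n\le N+1}|f(\alpha_n)-t_n|\to0$ in probability. This proves the claim on the scale.

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[1/R,R]$, and compactly supported in $(0,\infty)$. We have $P^{PWM}/P^B=\langle P/Q\rangle$. This differs from $\langle\chi(\alpha)P/Q\rangle$ by at most $\langle w\notin G_R\rangle$. By (4),
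$$\langle\chi(\alpha)P/Q\rangle=\frac1N\sum_{n\le N}\mathbb E\big[\chi(\alpha_n)e^{1/(4\alpha_n)}\big]+o(1)\to\frac1\ell\int_0^\ell\chi(a(t))\,e^{1/(4a(t))}\,dt .$$
Letting $R\to\infty$ gives the first formula. The substitution $t=T(a)$ gives the second, and shows that the integral is finite. ∎

## Appendix F: Proof of Theorem 5

Let $\lambda=\frac12\ln\frac p{1-p}$. The least positive value of $b$ is $b_1=\lambda$ for odd $K$, and $b_1=2\lambda$ for even $K$. The pairing used in (1) also gives
$$\mathbb E[b;\mathcal M_w]+\mathbb Eb_-=\sum_{z\in\mathcal M_w,\ b>0}b\,\big(\Pr(z)+\Pr(-z)\big).$$
We have $\Pr(z)-\Pr(-z)=\tanh(b)(\Pr(z)+\Pr(-z))$, and $\tanh(b)/b$ decreases for $b>0$. So (1) implies
$$P(w)-P^B\le\frac{\tanh b_1}{b_1}\big(\mathbb E[b;\mathcal M_w]+\mathbb Eb_-\big).$$
The expected time average of $\mathbb E[b;\mathcal M_w]$ equals $\mathbb E[\beta\cdot w^{(N+1)}]/N\le\sigma\sqrt{d/N}$. It remains to bound $\mathbb Eb_-/P^B$.

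This ratio is the mean of $\lambda k$ over the integers $k\ge0$ with $k\equiv K\pmod2$, under the weights $\binom K{(K+k)/2}e^{-\lambda k}$, where the weight of $k=0$ is halved. The binomial factor is nonincreasing in $k$, so removing it can only increase the mean. Summing the resulting geometric series bounds the ratio by $\lambda\coth\lambda$ for odd $K$, and by $2\lambda/\sinh2\lambda$ for even $K$.

The long-run factor is thus at most $2$ in the first case. In the second it is at most $1+1/\cosh2\lambda=1/(p^2+(1-p)^2)$. ∎

## Appendix G: Proof of Theorem 6

Fix $R\ge1$ and any state $w$ of WM. We show that the next update is unlikely to land in the cone $\mathcal C_R$ of Appendix B.

*Every mistake pattern is unlikely.* Let $z\in\mathcal M_w$ have $k$ coordinates equal to $1$. The weights are nonnegative, so $\mathcal M_w$ contains every $z'\le z$. This gives
$$\Pr(z\mid\mathcal M_w)\le(\max_jp_j)^k .$$
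By (5) and (10), we also have $\Pr(z\mid\mathcal M_w)\le C\sigma2^{-d}e^{Ak}$. Use the first bound when $k\ge d\ln2/(2A)$, and the second otherwise. For large $K$, every $z$ then has conditional probability at most $e^{-cK}$, where $c>0$ is a constant.

*Few patterns lead into the cone.* Suppose that $z'$ and $z''$ lead to $w',w''\in\mathcal C_R$. Fix a small $\epsilon>0$. Outside a set of $O(1)$ coordinates, both misalignments are at most $\epsilon\beta_j$ in modulus. On the remaining coordinates, the ratios $w'_j/w''_j$ differ from one another by a factor smaller than $1/\gamma$. They all lie in $\{\gamma,1,1/\gamma\}$, so they are equal. On these coordinates, $z''$ therefore either agrees with $z'$ or is constant. It follows that only $K^{O(1)}$ patterns lead into $\mathcal C_R$.

Thus an update lands in $\mathcal C_R$ with probability $o(1)$, uniformly in $w$. By (12), for large $K$ the expected time between consecutive mistakes is at most $H_0=3/(R^2P^B)$. By Markov's inequality, for large $N$ at least $\lfloor N/(4H_0)\rfloor$ mistakes occur by time $N$ with probability at least $\frac12$. Hence $\liminf_NP^{WM}/P^B\ge R^2/24$ for large $K$. Since $R$ is arbitrary, the theorem follows. ∎

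## References

[1] L. Canzian, Y. Zhang and M. van der Schaar, "Ensemble of distributed learners for online classification of dynamic data streams," arXiv:1308.5281, 2013.

[2] S. Nitzan and J. Paroush, "Optimal decision rules in uncertain dichotomous choice situations," *International Economic Review*, 1982.

[3] Y. Freund and R. Schapire, "Large margin classification using the perceptron algorithm," *Machine Learning*, 1999.

[4] M. Mohri and A. Rostamizadeh, "Perceptron mistake bounds," arXiv:1305.0208, 2013.

[5] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, 1994.

[6] D. Berend and A. Kontorovich, "Consistency of weighted majority votes," arXiv:1312.0451, 2013.

[7] C. Gao, Y. Lu and D. Zhou, "Exact exponent in optimal rates for crowdsourcing," *ICML*, 2016.

[8] A. Kontorovich and A. Avital, "Sharp bounds on aggregate expert error," arXiv:2407.16642, 2024.

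[9] N. Barkai, H. S. Seung and H. Sompolinsky, "On-line learning of dichotomies," *NIPS*, 1994.

[10] G. Ben Arous, R. Gheissari and A. Jagannath, "High-dimensional limit theorems for SGD: Effective dynamics and critical scaling," *NeurIPS*, 2022.

[11] R. Gheissari and A. Jagannath, "Universality of high-dimensional scaling limits of stochastic gradient descent," arXiv:2512.13634, 2025.

[12] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, 1960.

[13] L. Breiman, *Probability*, Addison-Wesley, 1968, Ch. 10.

[14] T. G. Kurtz, "Averaging for martingale problems and stochastic approximation," in *Applied Stochastic Analysis*, Springer, 1992.

[15] W. Krauth and M. Mézard, "Learning algorithms with optimal stability in neural networks," *J. Phys. A*, 1987.

[16] N. Littlestone and M. Warmuth, "The weighted majority algorithm," *Information and Computation*, 1994.
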